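# A Short Proof of the Pointwise Discrepancy Bound for Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short and elementary proof of the general pointwise loss guarantee of Cortes and Mohri for kernel-based regularization algorithms, with the same constant and for the same class of losses. Earlier proofs write an optimality inequality for each of the two domains and add them. We show that one inequality suffices, provided that it is written for the domain with the larger optimal value. No gradient, subgradient, or Bregman divergence is needed. We also derive the companion guarantee for kernel ridge regression from a stronger bound, and correct the radius of the hypothesis set in the original statement.

**Key words:** learning theory, domain adaptation, discrepancy, stability.

## 1 Introduction

Labeled data often comes from a *source domain* that differs from the *target domain* in which the learned hypothesis will be used. One would then like to know how far that hypothesis can be from the one the same algorithm would have produced with target labels.

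Mansour, Mohri, and Rostamizadeh [6] introduced the *discrepancy* to study this question. They proved a pointwise loss guarantee for kernel-based regularization algorithms when the target labeling function is in the hypothesis set and agrees with the source labels. The general pointwise bound of Cortes and Mohri [4, Theorem 2] removes both assumptions. It is the main guarantee of their paper and the basis of their discrepancy minimization algorithm.

These results descend from the stability analysis of Bousquet and Elisseeff [3], and their proofs share its plan. They use the optimality of both hypotheses, add the two resulting inequalities, and compare the source and target losses at both hypotheses. In [6] this is done with Bregman divergences, and a longer direct argument is mentioned for non-differentiable losses. In [4] it is done with generalized Bregman divergences, built from compatible choices of subgradients. The simplest version we know is that of Cortes, Mohri, and Muñoz Medina [5], written for their generalized discrepancy. It drops the divergences and combines the first-order conditions at the two minimizers.

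We show that half of this plan can be omitted. The statement is symmetric in the two domains, so we may assume that the target problem has the smaller optimal value. A single comparison of losses then shows that the target solution nearly minimizes the source objective, and a near-minimizer of a strongly convex function is close to the minimizer.

The last fact and its proof are standard [7, Lemma 13.5], and the replacement of the labels by a reference hypothesis comes from [4]. The stability of minimizers under perturbation is also classical [1]. In that literature, Bounja, Achchab, and Sakat [2, Theorem 2.2] bound suboptimality using a one-sided comparison of two objectives and given information about their optimal values. Our contribution is the observation that symmetry supplies such information here at no cost and yields the exact constant. We have not seen this step used for the present bound, although it may be folklore in optimization.

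Section 2 fixes the notation. Section 3.1 contains the entire proof of the general bound. Section 3.2 discusses the radius of the hypothesis set, and Section 3.3 treats kernel ridge regression. None of our proofs relies on a result of the papers cited.

## 2 Preliminaries

This section recalls the setting of [4].

### 2.1 Learning scenario

Let $\mathcal X$ be the input space and $\mathcal Y\subseteq\mathbb R$ the label space. The source and target samples have empirical distributions $\widehat Q$ and $\widehat P$ and labeling functions $f_Q,f_P\colon\mathcal X\to\mathcal Y$. We allow $\widehat Q$ and $\widehat P$ to be any distributions with finite support, so reweighted samples are included.

Let $K$ be a positive definite symmetric kernel with $K(x,x)\le r^2$ for all $x$, and let $\mathbb H$ be its reproducing kernel Hilbert space. The Cauchy–Schwarz inequality gives
$$|g(x)|=|\langle g,K(x,\cdot)\rangle_K|\le r\|g\|_K \qquad (g\in\mathbb H,\ x\in\mathcal X). \tag{1}$$
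The hypothesis set is a ball $H=\{g\in\mathbb H\colon\|g\|_K\le\Lambda\}$ with $\Lambda>0$. As in [4], its elements are understood to take values in $\mathcal Y$.

A loss $L\colon\mathbb R\times\mathcal Y\to\mathbb R_+$ is *$\mu$-admissible* if it is convex in its first argument and, for all $g,g'\in H$, $x\in\mathcal X$, and $y,y'\in\mathcal Y$,
$$|L(g'(x),y)-L(g(x),y)|\le\mu|g'(x)-g(x)|, \tag{2}$$
$$|L(g(x),y')-L(g(x),y)|\le\mu|y'-y|. \tag{3}$$
Write $\mathcal L_D(g,f)=\mathbb E_{x\sim D}[L(g(x),f(x))]$. For $\lambda>0$, the source and target objectives are
$$F_Q(g)=\mathcal L_{\widehat Q}(g,f_Q)+\lambda\|g\|_K^2,\qquad F_P(g)=\mathcal L_{\widehat P}(g,f_P)+\lambda\|g\|_K^2.$$

### 2.2 Discrepancy

The input distributions are compared through the discrepancy
$$\operatorname{disc}(\widehat P,\widehat Q)=\sup_{g,g'\in H}\big|\mathcal L_{\widehat P}(g,g')-\mathcal L_{\widehat Q}(g,g')\big|,$$
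and the labeling functions through
$$\eta_H(f_P,f_Q)=\inf_{h_0\in H}\Big\{\max_{\operatorname{supp}\widehat P}|f_P-h_0|+\max_{\operatorname{supp}\widehat Q}|f_Q-h_0|\Big\}.$$
Both quantities are unchanged when the two domains are exchanged.

## 3 Theoretical Analysis

In [4], the objectives are minimized over $\mathbb H$, and $\Lambda$ is meant to be large enough for $H$ to contain the minimizers. They are then also the minimizers over $H$. We state the results for minimizers over $H$ with an arbitrary radius, which includes that case.

### 3.1 General guarantee for kernel-based regularization algorithms

**Theorem 1 (General pointwise bound, [4, Theorem 2]).** *Let $L$ be $\mu$-admissible, and let $h$ and $h'$ minimize $F_Q$ and $F_P$, respectively, over $H$. Then, for all $x\in\mathcal X$ and $y\in\mathcal Y$,*
$$|L(h'(x),y)-L(h(x),y)|\le\mu r\sqrt{\frac{\operatorname{disc}(\widehat P,\widehat Q)+\mu\,\eta_H(f_P,f_Q)}{\lambda}}. \tag{4}$$

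**Proof.** Let $\epsilon=\operatorname{disc}(\widehat P,\widehat Q)+\mu\,\eta_H(f_P,f_Q)$. By symmetry, we may assume that $F_P(h')\le F_Q(h)$. Then, for any $h_0\in H$, using (3) in the last step,
$$
\begin{aligned}
F_Q(h')-F_Q(h)&\le F_Q(h')-F_P(h')=\mathcal L_{\widehat Q}(h',f_Q)-\mathcal L_{\widehat P}(h',f_P)\\
&\le \mathcal L_{\widehat Q}(h',h_0)-\mathcal L_{\widehat P}(h',h_0)+\mu\max_{\operatorname{supp}\widehat Q}|f_Q-h_0|+\mu\max_{\operatorname{supp}\widehat P}|f_P-h_0|.
\end{aligned}
$$
The difference of losses in the last line is at most the discrepancy, so taking the infimum over $h_0$ gives $F_Q(h')\le F_Q(h)+\epsilon$.

For $t\in(0,1)$, let $h_t=(1-t)h+th'\in H$. The loss is convex, and $\|h_t\|_K^2=(1-t)\|h\|_K^2+t\|h'\|_K^2-t(1-t)\|h'-h\|_K^2$. Hence
$$F_Q(h)\le F_Q(h_t)\le F_Q(h)+t\epsilon-\lambda t(1-t)\|h'-h\|_K^2 .$$
Cancelling $F_Q(h)$, dividing by $t$, and letting $t\to0$ gives $\lambda\|h'-h\|_K^2\le\epsilon$. By (2) and (1), the left-hand side of (4) is at most $\mu r\|h'-h\|_K\le\mu r\sqrt{\epsilon/\lambda}$. $\square$

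Once the optimal values are ordered, the proof uses neither the optimality of $h'$ nor the convexity of $F_P$, and it evaluates $F_P$ at one point only.

The ordering is also what preserves the constant. Without it, the usual chain
$$F_Q(h')\le F_P(h')+\epsilon\le F_P(h)+\epsilon\le F_Q(h)+2\epsilon$$
loses a factor of two. The earlier proofs recover that factor through a second convexity inequality, which leads to $2\lambda\|h'-h\|_K^2\le2\epsilon$. Here the factor never appears.

The constant cannot be improved. Take a one-point input space with $K=1$, the absolute loss, $\mu=r=1$, $\lambda=1/2$, $\Lambda=2$, $f_P=1$, and $f_Q=-1$. Then $h'=1$, $h=-1$, the discrepancy is zero, and $\eta_H(f_P,f_Q)=2$. For $y=1$, both sides of (4) equal $2$.

### 3.2 Analysis of the radius

The following proposition gives radii for which Theorem 1 applies to the unconstrained algorithm. It holds equally for $F_P$.

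**Proposition 1.** *Let $L$ be $\mu$-admissible and let $h$ minimize $F_Q$ over $\mathbb H$. If $\Lambda\ge\mu r/\lambda$, or if $\lambda\Lambda^2\ge\mathcal L_{\widehat Q}(0,f_Q)$, then $h\in H$.*

**Proof.** In the second case, $\lambda\|h\|_K^2\le F_Q(h)\le F_Q(0)\le\lambda\Lambda^2$. In the first case, suppose that $\|h\|_K>\Lambda$, and let $g=\Lambda h/\|h\|_K\in H$. Since $F_Q$ is strictly convex and $F_Q(h)\le F_Q(0)$, we have $F_Q(g)<F_Q(0)$. But (1) and (2) give $F_Q(g)-F_Q(0)\ge\lambda\Lambda^2-\mu r\Lambda\ge0$, a contradiction. $\square$

The radius printed in [4] is $\sqrt{\mu r/\lambda}$. The square root is a slip: the proof of Lemma 1 there ends with $\lambda\|h\|_K^2\le\mu r\|h\|_K$, which gives $\mu r/\lambda$. With the printed radius, Theorem 1 covers the minimizers over $H$ in all cases. It covers the minimizers over $\mathbb H$ whenever they lie in $H$, in particular when $\lambda\ge\mu r$.

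The proof in [4] also uses this membership, and (4) can fail without it. Take $\mathcal X=\{1,2,3\}$, $\mathcal Y=\mathbb R$, and $K(x,x')=xx'$, so that $\mathbb H$ consists of the functions $x\mapsto wx$, with norm $|w|$. Let
$$L(y',y)=|y'-y-54|,\qquad f_P=f_Q=0,\qquad\lambda=1/27.$$
Then $\mu=1$, $r=3$, the printed radius is $9$, and $\eta_H(f_P,f_Q)=0$. Let $\widehat P$ be the point mass at $2$, and let $\widehat Q$ be uniform on $\{1,3\}$. For $|w|,|w'|\le9$, we have $L(wx,w'x)=54-(w-w')x$. The two distributions have the same mean, so the discrepancy is zero. However, the objectives
$$|2w-54|+\frac{w^2}{27}\qquad\text{and}\qquad\frac{|w-54|+|3w-54|}{2}+\frac{w^2}{27}$$
are minimized over $\mathbb R$ at $w=27$ and $w=18$. At $(x,y)=(2,0)$, the losses of these two hypotheses differ by $18$, while the right-hand side of (4) is zero.

### 3.3 Guarantee for kernel ridge regression

For the squared loss, Cortes and Mohri give a second bound [4, Theorem 3], in terms of the *weighted feature discrepancy*
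$$\delta_H=\inf_{h_0\in H}\|A_P(h_0)-A_Q(h_0)\|_K,$$
where $A_D(g)=\mathbb E_{x\sim\widehat D}\big[(g(x)-f_D(x))K(x,\cdot)\big]$ for $D\in\{P,Q\}$. Their bound is (6) below. It follows from an estimate that is linear in the discrepancy.

**Theorem 2 (Pointwise bound for the squared loss).** *Let $L$ be the squared loss, and let $h$ and $h'$ minimize $F_Q$ and $F_P$, respectively, over $H$. Then*
$$\lambda\|h'-h\|_K\le\delta_H+\frac{\operatorname{disc}(\widehat P,\widehat Q)}{2\Lambda}. \tag{5}$$
*Consequently, at every $(x,y)$ where the losses of $h$ and $h'$ are at most $M$,*
$$|L(h'(x),y)-L(h(x),y)|\le\frac{r\sqrt M}{\lambda}\Big(\delta_H+\sqrt{\delta_H^2+4\lambda\operatorname{disc}(\widehat P,\widehat Q)}\Big). \tag{6}$$

The proof is in the appendix. It combines the usual operator treatment of ridge regression (see, for example, [8]) with the expression of the discrepancy as a spectral norm, which is due to [6] and, for kernels, to [4].

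## 4 Conclusion

Once the two domains are ordered by their optimal values, the general pointwise bound follows from one comparison of losses and one convexity inequality. The argument treats differentiable and non-differentiable losses alike, applies to reweighted samples, and gives the best possible constant.

## Appendix

### A Proof of Theorem 2

**Proof.** For $D\in\{P,Q\}$, define $C_Du=\mathbb E_{x\sim\widehat D}[u(x)K(x,\cdot)]$. This operator is self-adjoint and satisfies
$$\langle C_Du,u\rangle_K=\mathbb E_{x\sim\widehat D}[u(x)^2]\ge0,\qquad A_D(g)-A_D(g')=C_D(g-g').$$
The differences of elements of $H$ form the ball of radius $2\Lambda$. Thus, in terms of the operator norm,
$$\operatorname{disc}(\widehat P,\widehat Q)=\sup_{\|u\|_K\le2\Lambda}\big|\langle(C_Q-C_P)u,u\rangle_K\big|=4\Lambda^2\|C_Q-C_P\|.$$

Let $v=h'-h$. The gradient of $F_D$ at $g$ is $2A_D(g)+2\lambda g$, so optimality over the convex set $H$ gives
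$$\langle A_P(h')+\lambda h',v\rangle_K\le0\le\langle A_Q(h)+\lambda h,v\rangle_K.$$
Since $A_P(h')=A_P(h)+C_Pv$ and $\langle C_Pv,v\rangle_K\ge0$, it follows that $\lambda\|v\|_K^2\le\langle A_Q(h)-A_P(h),v\rangle_K$. Hence, for any $h_0\in H$,
$$\lambda\|v\|_K\le\|A_Q(h)-A_P(h)\|_K\le\|A_Q(h_0)-A_P(h_0)\|_K+\|C_Q-C_P\|\,\|h-h_0\|_K.$$
Using $\|h-h_0\|_K\le2\Lambda$ and taking the infimum over $h_0$ proves (5).

Multiplying (5) by $\|v\|_K$ and using $\|v\|_K\le2\Lambda$ gives $\lambda\|v\|_K^2\le\delta_H\|v\|_K+\operatorname{disc}(\widehat P,\widehat Q)$. Therefore
$$\|v\|_K\le\frac1{2\lambda}\Big(\delta_H+\sqrt{\delta_H^2+4\lambda\operatorname{disc}(\widehat P,\widehat Q)}\Big).$$
Finally, by (1),
$$\big|(h'(x)-y)^2-(h(x)-y)^2\big|=|v(x)|\,\big|(h'(x)-y)+(h(x)-y)\big|\le2r\sqrt M\,\|v\|_K,$$
which proves (6). $\square$
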